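# FALSE CONVERGENCE OF MULTIPRECONDITIONED CONJUGATE GRADIENTS WITH SLIGHTLY INDEFINITE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridson and Greif asked whether their multipreconditioned conjugate gradient method (MPCG) can be used with slightly indefinite preconditioners. We show that one small negative eigenvalue can defeat it. For every symmetric positive definite matrix of large order $n$ we construct two symmetric nonsingular preconditioners, each with one negative eigenvalue. Either one alone gives convergence at a rate independent of $n$ for almost every right-hand side. Used together in full MPCG, in exact arithmetic, they leave the energy norm of the error almost unchanged for $\Omega(n)$ iterations. This happens for all but an exponentially small fraction of a ball of right-hand sides whose relative radius, in the dual energy norm, is independent of $n$. There is no breakdown, and the preconditioned residual products stay positive and decay geometrically. We also characterize the sets of symmetric preconditioners for which MPCG converges for every right-hand side, and give a sharp error bound for them.

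**Key words.** conjugate gradients, multipreconditioning, indefinite preconditioners, stagnation, lower bounds, random matrices

**AMS subject classification.** 65F10

## 1. Introduction

The preconditioned conjugate gradient method (PCG) for a symmetric positive definite (SPD) system $Ax=b$ is normally run with an SPD preconditioner, but it tolerates a little indefiniteness. If the preconditioner is symmetric and nonsingular, breakdown is confined to a null set of right-hand sides, and an isolated negative eigenvalue only delays convergence.

The MPCG method of Bridson and Greif [5] applies several preconditioners $M_1,\dots,M_k$ to each residual and minimizes the energy norm of the error over all directions found so far. Having used it successfully with singular preconditioners, they ask in [5, section 5] whether slightly indefinite ones are also admissible, for example sparse approximate inverses whose definiteness is hard to check. Since MPCG minimizes over more directions than PCG, one might expect it to be at least as tolerant.

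Our main result, Theorem 3.5, shows that it is not. Given a small $\delta>0$ and an SPD matrix $A$ of large order $n$, we construct symmetric $M_1,M_2$ such that each $M_s^{-1}A$ has one eigenvalue of order $-\delta^2$ and all others in $[0.08,6]$. With either preconditioner, PCG halves the error in $O(\log(1/\delta))$ steps for almost every $b$. With both, MPCG removes at most a fraction $\delta^2$ of the squared error in $cn$ steps, where $c>0$ is an absolute constant. This holds for all but a fraction $e^{-cn}$ of a prescribed ball of right-hand sides of relative radius $c\delta$ in the $A^{-1}$-norm. The order $n$ is the largest possible, since a run without breakdown ends within $n$ steps.

During these steps the products $r_j^TM_s^{-1}r_j$ are positive and decay geometrically, so a stopping test based on them reports convergence. Such behavior requires following the decaying solution of a three-term recurrence, which is ordinarily unstable [10]. In our construction the weights chosen by MPCG act as a feedback that stabilizes it.

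Theorem 3.1 gives the positive side. With symmetric preconditioners, MPCG converges for every $b$ exactly when the forms $r^TM_s^{-1}r$ have no common nontrivial zero. In that case it accelerates the worst-case rate of multipreconditioned steepest descent (MPSD) to the corresponding Chebyshev rate, even if no linear combination of the preconditioners is definite.

Later work on multipreconditioning includes Spillane's adaptive method for domain decomposition [17], which guarantees a contraction at each step, and extensions to nonsymmetric systems [3, 14]. A single indefinite preconditioner is analyzed for saddle point problems in [16]. We know of no earlier answer to the question in [5].

Two earlier negative results are related to ours. Knyazev and Lashuk [15] slow flexible CG to the steepest descent rate by changing an SPD preconditioner at every step. Greenbaum, Pták, and Strakoš [13] prescribe the GMRES convergence curve for a nonsymmetric matrix and one right-hand side. Here the preconditioners are fixed and symmetric, and the stagnation survives random perturbations of $b$ of a size independent of $n$. Our proof uses the known technique of exposing a Gaussian matrix one product at a time; see [2, 4] and the tridiagonal models in [8].

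Section 2 treats one preconditioner, for comparison. Section 3 contains the analysis of MPCG, section 4 gives two examples, and section 5 lists what remains open.

We assume exact arithmetic, $x_0=0$, and symmetric $M_s^{-1}$. MPCG always means the full, untruncated method, with linearly dependent directions discarded. We write $|\cdot|$ for the Euclidean norm and set

$$X_s=A^{1/2}M_s^{-1}A^{1/2},\qquad e_j=A^{-1/2}r_j,\qquad q(e)=(e^TX_1e,\dots,e^TX_ke)^T.$$

Thus $X_s$ is similar to $M_s^{-1}A$, $|e_j|=\|x-x_j\|_A$, and the entries of $q(e_j)$ are $r_j^TM_s^{-1}r_j$. In these variables MPCG reads

$$V_0=\{0\},\qquad V_{j+1}=V_j+\operatorname{span}\{X_1e_j,\dots,X_ke_j\},\qquad e_j=\Pi_je_0, \tag{1.1}$$

where $\Pi_j$ is the orthogonal projector onto $V_j^\perp$. The block of search directions in [5] is $P_{j+1}=A^{-1/2}\Pi_j[X_1e_j|\dots|X_ke_j]$. The steps $d_j=e_{j-1}-e_j$ are mutually orthogonal, and symmetry gives, as in [5, (3.3)],

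$$e_i^TX_se_j=0\quad\text{for } i\ne j\text{ and all } s. \tag{1.2}$$

## 2. A single indefinite preconditioner

The following fact is standard.

**PROPOSITION 2.1.** *Let $k=1$, and let $X=X_1$ have one eigenvalue $\lambda<0$ and all others in $[\alpha,\beta]$, with $\alpha>0$ and $\kappa=\beta/\alpha$. For almost every $b$, PCG does not break down before reaching the solution, and*

$$|e_j|\le 2\Big(1+\frac{\beta}{|\lambda|}\Big)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{j-1}|e_0|,\qquad j\ge1.$$

*Proof.* Let $X$ have $\ell$ distinct eigenvalues. For $j<\ell$, the determinant of $(e_0^TX^{i+l+1}e_0)_{0\le i,l\le j}$ is a nonzero polynomial in $e_0$. To see this, take $e_0$ with exactly $j+1$ eigencomponents and factor out two Vandermonde matrices. So for almost every $b$ the form defined by $X$ is nondegenerate on each space $\mathcal K_{j+1}=\operatorname{span}\{e_0,\dots,X^je_0\}$.

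If $e_0,\dots,e_j$ is a basis of $\mathcal K_{j+1}$, then $V_{j+1}=X\mathcal K_{j+1}$, and (1.2) gives $e_j^TXe_j\neq0$. The vector $e_{j+1}\in\mathcal K_{j+2}$ is $X$-orthogonal to $\mathcal K_{j+1}$, so it is zero or extends the basis. By induction there is no breakdown, and $e_j$ minimizes $|p(X)e_0|$ over polynomials of degree at most $j$ with $p(0)=1$. Take $p(t)$ to be $1-t/\lambda$ times the normalized Chebyshev polynomial of degree $j-1$ for $[\alpha,\beta]$. ∎

## 3. MPCG with indefinite preconditioners

### 3.1. Convergence for every right-hand side

The worst-case reduction in one step of MPSD is

$$\rho=\max_{|e|=1}\ \min_{\omega\in\mathbb R^k}\Big|e-\sum_s\omega_sX_se\Big|.$$

The maximum is attained because the inner minimum is upper semicontinuous in $e$. Greenbaum and Gurvits [12] showed that such a max-min can be smaller than the value for the best fixed $\omega$. Let $T_j$ be the Chebyshev polynomial of degree $j$.

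**THEOREM 3.1.** *For symmetric preconditioners the following are equivalent.*

1. *MPCG reaches the solution for every $b$.*
2. *No $r\ne0$ satisfies $r^TM_s^{-1}r=0$ for all $s$.*
3. *$\rho<1$.*

*If $0<\rho<1$, then $|e_j|\le|e_0|/T_j(1/\rho)$. If $\rho=0$, then $e_1=0$.*

*Proof.* We have $\rho=1$ exactly when $q(e)=0$ for some $e\neq0$, and MPCG never moves from such an $e$. If $\rho<1$, then $|e_{i+1}|\le\rho|e_i|$, so $V_i$ grows until the error vanishes. This proves the equivalence and the case $\rho=0$.

Let $0<\rho<1$ and $e_j\ne0$. Let $\mathcal E_0$ and $\mathcal E_1$ be the spans of the vectors among $e_0,\dots,e_j$ with even and odd index. For $u\in\mathcal E_0$ and $w\in\mathcal E_1$, (1.2) gives $w^TX_su=0$ for all $s$, and hence $|w^Tu|\le\rho|w||u|$.

On $\mathcal E=\mathcal E_0\oplus\mathcal E_1$, let $Q_0,Q_1$ be the orthogonal projectors onto the summands. The bijection $L(u,w)=u+w$ has squared singular values in $[1-\rho,1+\rho]$, and $LL^T=Q_0+Q_1$. So $J=(I-Q_0)+(I-Q_1)$ also has its spectrum in that interval.

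For this proof only, put $d_{j+1}=e_j$. Then $d_1,\dots,d_{j+1}$ is an orthogonal basis of $\mathcal E$, and the basis dual to $e_0,\dots,e_j$ is

$$\psi_i=d_{i+1}/|d_{i+1}|^2-d_i/|d_i|^2,$$

with the last term omitted for $i=0$. The $\psi_i$ of one parity are mutually orthogonal and span the orthogonal complement of the $e_i$ of the other parity. Hence $J=\sum_i\psi_i\psi_i^T/|\psi_i|^2$, and $Je_i$ is a multiple of $\psi_i$.

By induction, $J^ie_0\in\operatorname{span}\{d_1,\dots,d_i\}$ for $1\le i\le j$, and these vectors are orthogonal to $e_j$. Therefore $|e_j|^2=e_j^Tp(J)e_0$ whenever $\deg p\le j$ and $p(0)=1$. Take $p(t)=T_j((1-t)/\rho)/T_j(1/\rho)$. ∎

The even-odd splitting is the idea behind the optimal scaling theorem of Forsythe and Straus [9].

Condition 2 holds if the preconditioners are indefinite in different places in the strong sense that at each $r\neq0$ at least one form is positive. For $k=2$ and $n\ge3$, it is equivalent to the existence of a positive definite linear combination, by Calabi's theorem [6].

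When condition 2 fails, the proof exhibits only an exceptional right-hand side. Such exceptions also exist for PCG, where they form a null set. We now show that for MPCG the failure can be far more widespread.

### 3.2. A recurrence for the residual products

Fix any $a_0>0$ and let $u_0=e_0/a_0$. Given $a_j$ and $u_j$, define

$$W_j=\Pi_j[X_1u_j|\dots|X_ku_j],\qquad \Sigma_j=W_j^TW_j,\qquad v_j=q(e_j)/a_j^2.$$

As long as $\Sigma_j$ is nonsingular and $v_j\neq0$, continue with

$$t_j=(v_j^T\Sigma_j^{-1}v_j)^{1/2},\qquad a_{j+1}=t_ja_j,\qquad u_{j+1}=W_j\Sigma_j^{-1}v_j/t_j.$$

We write $v_{j,s}$ for the entries of $v_j$.

**LEMMA 3.2.** *Whenever $u_{j+1}$ is defined, it is a unit vector in $V_{j+1}\cap V_j^\perp$, and*

$$X_su_j\in V_{j+1},\qquad A^{1/2}P_{j+1}=\pm a_jW_j,\qquad d_{j+1}=\pm a_{j+1}u_{j+1}.$$

*Moreover,*

$$v_{j+1}=q(u_{j+1})-v_j/t_j^2, \tag{3.1}$$

$$u_j^TX_su_{j+1}=v_{j,s}/t_j,\qquad u_i^TX_su_{j+1}=0\quad(i<j). \tag{3.2}$$

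*Proof.* We have $e_0=a_0u_0$. For $j\ge1$, induction gives $e_j=e_{j-1}\pm a_ju_j$, and $X_se_{j-1}\in V_j$. In both cases $X_su_j\in V_{j+1}$ and $\Pi_j[X_1e_j|\dots|X_ke_j]=\pm a_jW_j$. Since $\Pi_je_j=e_j$, it follows that $W_j^Te_j=\pm a_jv_j$.

The step $d_{j+1}$ is the projection of $e_j$ onto the range of $W_j$, so it equals $\pm a_jW_j\Sigma_j^{-1}v_j$. The definition of $t_j$ gives $|u_{j+1}|=1$.

By (1.2), $q(d_{j+1})=q(e_j)+q(e_{j+1})$. Dividing by $a_{j+1}^2$ gives (3.1). Finally, $W_j^Tu_{j+1}=v_j/t_j$, and $X_su_i\in V_j$ for $i<j$. This gives (3.2). ∎

If all $t_j$ stay below a constant less than one, the total decrease $\sum_{j\ge1}a_j^2$ of the squared error is $O(a_0^2)$, however large $|e_0|$ is. For one preconditioner with $\Sigma_j=1$ and $q(u_j)=\mu$, (3.1) becomes $v_{j+1}=\mu-1/v_j$. Its derivative is $1/t_j^2$, so a decaying orbit is repelling. With two preconditioners, $q(u_{j+1})$ can depend on the direction of $v_j$, and this can make a decaying orbit attracting.

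### 3.3. An attracting cycle

Set

$$\phi=\frac{1+\sqrt5}{2},\qquad \mu=\phi+\frac12,\qquad \nu=\frac1{2\sqrt3},\qquad \gamma=\frac4{\sqrt3}.$$

Note that $\mu>2.118$ and $1/\gamma=3\nu/2$. Define

$$F(x,y)=\Big(\mu-\frac{x}{x^2+y^2},\ \ \nu+\frac{\gamma y^2-y}{x^2+y^2}\Big).$$

Let $\bar v_j=(1/2,\nu)$ for even $j$ and $\bar v_j=(1/\phi,0)$ for odd $j$. The squared lengths of these vectors are $1/3$ and $\phi^{-2}<0.382$.

**LEMMA 3.3.** *There are constants $C,\zeta_0>0$ such that, for $0<\zeta\le\zeta_0$, every finite sequence with $|v_0-\bar v_0|\le\zeta$ and $|v_{j+1}-F(v_j)|\le\zeta$ satisfies $|v_j-\bar v_j|\le C\zeta$ throughout.*

*Proof.* Substitution gives $F(\bar v_0)=\bar v_1$ and $F(\bar v_1)=\bar v_0$, with Jacobians

$$DF(\bar v_0)=\frac12\begin{bmatrix}3&3\sqrt3\\ \sqrt3&3\end{bmatrix},\qquad DF(\bar v_1)=\phi^2\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

The product $DF(\bar v_1)DF(\bar v_0)$ has zero trace and zero determinant, so it is nilpotent. Choose a vector norm $|\cdot|_*$ in which it has norm at most $1/4$.

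On a small ball about $\bar v_0$, the map $F\circ F$ then has Lipschitz constant $1/2$. For $v_{2i}$ in this ball and $\zeta$ small,

$$|v_{2i+2}-\bar v_0|_*\le\tfrac12|v_{2i}-\bar v_0|_*+C'\zeta$$

with a constant $C'$. So the even terms stay in the ball and within a constant multiple of $\zeta$ of $\bar v_0$. The bound for the odd terms follows because $F$ is Lipschitz there. ∎

### 3.4. Matrices that realize the cycle

Let $G$ and $B$ be independent random matrices with centered Gaussian entries, as follows.

- $G$ is symmetric of order $n$. Its entries on and above the diagonal are independent, with variance $2/n$ on the diagonal and $1/n$ off it.
- $B$ is $n\times N$, where $N=\lfloor n/\gamma^2\rfloor$. Its entries are independent with variance $\gamma/n$.

The norms of $G$ and $B$ exceed $2$ and $\sqrt\gamma\,(1+1/\gamma)$, respectively, by a fixed amount only with probability exponentially small in $n$ [7]. Hence

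$$\|G\|\le2.001,\qquad\|B\|^2\le5 \tag{3.3}$$

outside an event of exponentially small probability.

For a unit vector $f$ and $0<\delta<1$, put $K=I-(1-\delta)ff^T$ and

$$S_1=\mu I+G-\phi ff^T,\qquad S_2=BB^T-\tfrac{\nu}{2}I,\qquad X_s=KS_sK. \tag{3.4}$$

**LEMMA 3.4.** *There are absolute constants $\varepsilon,c_1>0$ and $n_0$ with the following property. Fix $n\ge n_0$, $0<\delta\le\varepsilon$, and $e_0=f+\eta$ with $\eta\perp f$ and $|\eta|\le\varepsilon\delta$. Run MPCG with (3.4), and take $a_0=\delta$. Then, with probability at least $1-e^{-c_1n}$,*

$$\|\Sigma_j-I\|\le0.01\quad\text{and}\quad|v_j-\bar v_j|\le0.01\qquad\text{for }0\le j\le\varepsilon^2n. \tag{3.5}$$

*Proof.* The symbol $O(\varepsilon)$ denotes a quantity whose Euclidean or spectral norm is at most an absolute constant times $\varepsilon$. The constant never depends on $j$, $n$, or $\delta$. We choose $\varepsilon$ small and then $n_0$ large.

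*Step 1: exposing the matrices.* Let $z_j=Ku_j$. At stage $j$, provided $u_j$ is defined, we reveal

$$Gz_j,\qquad y_j=B^Tz_j,\qquad By_j,$$

in this order. These determine $X_1u_j$ and $X_2u_j$. Thus $V_j$ and $z_j$ are determined by the earlier stages.

Let $z_j'$ be the component of $z_j$ orthogonal to $z_0,\dots,z_{j-1}$, and define $y_j'$ in the same way. Let $R_j$ be the orthogonal projector onto $\{z_0,\dots,z_j\}^\perp$, and put

$$g_j=R_jGz_j',\qquad h_j=R_jBy_j'.$$

When adaptively chosen linear functionals of an isotropic Gaussian vector are revealed, its projection onto their common kernel remains isotropic Gaussian, conditionally on the history. This follows by induction from the independence of orthogonal components. Before stage $j$ it applies to the compression of $G$ to $\{z_i:i<j\}^\perp$, and to the block of $B$ between $\{y_i:i<j\}^\perp$ and $\{z_i:i<j\}^\perp$.

Note that $y_j'$ is also the component of $B^Tz_j'$ orthogonal to the earlier $y_i$. So the following variables are centered Gaussian, each conditionally on the earlier stages and the preceding items:

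- $z_j'^TGz_j'$, with variance $2|z_j'|^4/n$;
- $g_j$, with covariance $|z_j'|^2R_j/n$;
- $y_j'$, with covariance $\gamma|z_j'|^2/n$ times a projector of rank between $N-j$ and $N$;
- $h_j$, with covariance $\gamma|y_j'|^2R_j/n$.

Call stage $j$ *regular* if all of the following hold:

- $|z_j'^TGz_j'|\le\varepsilon|z_j'|^2$.
- Both $|g_j|^2$ and $\gamma|y_j'|^2$ are within a factor $1\pm\varepsilon$ of $|z_j'|^2$, and $|h_j|^2$ is within that factor of $\gamma|y_j'|^2$.
- The projection of $g_j$ onto $V_j+\operatorname{span}\{f\}$ has norm at most $2\varepsilon|z_j'|$.
- The projection of $h_j$ onto $V_j+\operatorname{span}\{f,g_j\}$ has norm at most $2\varepsilon\sqrt\gamma\,|y_j'|$.

For $j\le\varepsilon^2n$, these two subspaces have dimension at most $2\varepsilon^2n+2$, and each is determined before the vector projected onto it is drawn. Gaussian and chi-square tail bounds therefore show that a stage is irregular with exponentially small conditional probability.

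By a union bound, with probability at least $1-e^{-c_1n}$, (3.3) holds and every stage $j\le\varepsilon^2n$ that is reached is regular. The rest of the argument is deterministic on this event.

*Step 2: the induction hypothesis.* For an absolute constant $\sigma\le0.01$, fixed below, consider the statement

$$\|\Sigma_i-I\|\le\sigma\quad\text{and}\quad|v_i-\bar v_i|\le\sigma\qquad\text{for all }i<j. \tag{$H_j$}$$

It is empty for $j=0$. Assume it for some $j\le\varepsilon^2n$. Then $u_0,\dots,u_j$ are defined, and $t_i^2\le(\phi^{-1}+0.01)^2/0.99<2/5$ for $i<j$. Hence

$$a_i^2\le(2/5)^i\delta^2\quad(i\le j),\qquad\sum_{i=1}^ja_i^2\le\delta^2. \tag{3.6}$$

The columns of $U=[u_1|\dots|u_j]$ are orthonormal and lie in $V_j$, and $U^Te_0$ has entries $\pm a_i$. So $|U^Tf|\le\delta+|\eta|\le2\varepsilon$. It follows that $KU$ and $K^2U$ both equal $U+O(\varepsilon)$.

Also, $z_0=f+\eta/\delta=f+O(\varepsilon)$ and $Kz_0=O(\varepsilon)$. For $Z_j=[z_0|\dots|z_j]$ we obtain

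$$Z_j^TZ_j=I+O(\varepsilon),\qquad KZ_j=[\,0\,|\,U\,]+O(\varepsilon).$$

In particular, $z_i'=z_i+O(\varepsilon)$ and $|z_i|=1+O(\varepsilon)$ for $i\le j$, and

$$|\Pi_jKz|=O(\varepsilon)|z|\quad\text{for all }z\in\operatorname{range}Z_j. \tag{3.7}$$

For $j\ge1$ let $Y=[y_0|\dots|y_{j-1}]$. By (3.4),

$$y_i^Ty_l=u_i^TX_2u_l+\tfrac\nu2z_i^Tz_l. \tag{3.8}$$

Lemma 3.2 shows that $(u_i^TX_2u_l)_{i,l<j}$ is tridiagonal. Its diagonal entries are $v_{0,2}$ and $v_{i,2}+v_{i-1,2}/t_{i-1}^2$, and its off-diagonal entries are $v_{i,2}/t_i$. By $(H_j)$, it differs by $O(\sigma)$ in spectral norm from a leading principal submatrix of the block diagonal matrix with blocks

$$\begin{bmatrix}\nu&1/2\\1/2&3\nu\end{bmatrix}.$$

This block is positive semidefinite, and $\nu/2>0.14$. We fix $\sigma$ so small that, for all sufficiently small $\varepsilon$, (3.8) implies

$$Y^TY\succeq I/10. \tag{3.9}$$

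*Step 3: the new search directions.* We have

$$X_1u_j=K\big(\mu z_j+(I-R_j)Gz_j'\big)+Kg_j+KG(z_j-z_j')-\phi\delta(f^Tz_j)f.$$

The last two terms are $O(\varepsilon)$. By (3.7), $\Pi_j$ maps the first term to $O(\varepsilon)$. Regularity gives $\Pi_jKg_j=g_j+O(\varepsilon)$. Hence $\Pi_jX_1u_j=g_j+O(\varepsilon)$.

Next write $y_j=Y\xi+y_j'$, omitting the terms in $\xi$ when $j=0$. By (3.3) and (3.9), $|\xi|=O(1)$. Since $BY=(S_2+\frac\nu2I)Z_{j-1}$,

$$X_2u_j=\sum_{i<j}\xi_iX_2u_i+K\Big(\tfrac\nu2Z_{j-1}\xi-\tfrac\nu2z_j+(I-R_j)By_j'\Big)+Kh_j.$$

The sum lies in $V_j$, and (3.7) applies to the middle term. Regularity then gives $\Pi_jX_2u_j=h_j+O(\varepsilon)$.

The vectors $g_j,h_j$ have lengths $1+O(\varepsilon)$ and inner product $O(\varepsilon)$. Therefore

$$\Sigma_j=I+O(\varepsilon). \tag{3.10}$$

*Step 4: the quadratic forms.* The entries of $q(u_j)$ are

$$\mu|z_j|^2+z_j^TGz_j-\phi(f^Tz_j)^2\qquad\text{and}\qquad|y_j|^2-\tfrac\nu2|z_j|^2.$$

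Regularity gives $z_j^TGz_j=O(\varepsilon)$, and $|y_i'|^2=1/\gamma+O(\varepsilon)$ for $i\le j$. For $j=0$ we have $f^Tz_0=1$ and $y_0=y_0'$, so

$$v_0=q(u_0)=(1/2,\nu)+O(\varepsilon). \tag{3.11}$$

For $j\ge1$ we have $f^Tz_j=O(\varepsilon)$, so the first entry is $\mu+O(\varepsilon)$. For the second, put $w=Y^Ty_j$, so that

$$|y_j|^2=|y_j'|^2+w^T(Y^TY)^{-1}w.$$

By (3.2), (3.8), and $Z_j^TZ_j=I+O(\varepsilon)$,

$$w=(0,\dots,0,\,v_{j-1,2}/t_{j-1})^T+O(\varepsilon).$$

The matrix $(Y^TY)^{-1}$ has norm at most $10$, and its last diagonal entry is $|y_{j-1}'|^{-2}=\gamma+O(\varepsilon)$. Hence

$$q(u_j)=\big(\mu,\ \nu+\gamma v_{j-1,2}^2/t_{j-1}^2\big)+O(\varepsilon).$$

Estimate (3.10) at index $j-1$ gives $t_{j-1}^2=|v_{j-1}|^2(1+O(\varepsilon))$. Substituting in (3.1),

$$v_j=F(v_{j-1})+O(\varepsilon). \tag{3.12}$$

*Step 5: closing the induction.* Estimates (3.10)–(3.12) were derived from $(H_j)$, (3.3), and regularity alone. Since $(H_j)$ implies $(H_i)$ for $i\le j$, they hold at all earlier indices with the same constants. Lemma 3.3 gives $|v_j-\bar v_j|=O(\varepsilon)$. For $\varepsilon$ small enough in terms of $\sigma$, this and (3.10) prove $(H_{j+1})$. ∎

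### 3.5. False convergence

For $b_*\neq0$ and $0<\tau<1$, let $\mathcal C(b_*,\tau)$ be the cone of nonzero multiples of the vectors $b$ with

$$\|b-b_*\|_{A^{-1}}\le\tau\|b_*\|_{A^{-1}}.$$

**THEOREM 3.5.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $A$ be SPD of order $n\ge n_0$, let $b_*\ne0$ and $0<\delta\le c$, and let $\mathcal D$ be any probability distribution on $\mathcal C(b_*,c\delta)$. Then there are symmetric nonsingular $M_1,M_2$ such that:*

**(a)** *Each $M_s^{-1}A$ has one eigenvalue in $[-2\delta^2,-\delta^2/25]$ and $n-1$ eigenvalues in $[0.08,6]$.*

**(b)** *For Lebesgue almost every $b$, PCG with either preconditioner satisfies*

$$\|x-x_j\|_A\le400\,\delta^{-2}(4/5)^j\|x\|_A\qquad\text{for all }j.$$

**(c)** *For all $b$ outside a set of $\mathcal D$-probability at most $e^{-cn}$, full MPCG with both preconditioners satisfies*

$$\|x-x_j\|_A^2\ge(1-\delta^2)\|x\|_A^2\qquad\text{for }0\le j\le cn.$$

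*For the same $b$ and $j$, the matrix $P_{j+1}^TAP_{j+1}$ has condition number less than $100$, and*

$$0<r_j^TM_s^{-1}r_j\le2\,(2/5)^j\,r_0^TM_s^{-1}r_0,\qquad s=1,2.$$

*Proof.* Take $f=A^{-1/2}b_*/|A^{-1/2}b_*|$ in (3.4), and set

$$M_1^{-1}=A^{-1/2}X_1A^{-1/2},\qquad M_2^{-1}=A^{-1/2}\big(X_1+\tfrac14X_2\big)A^{-1/2}.$$

By (1.1), the iterates depend only on the span of the two transformed preconditioners. They are therefore the iterates generated by $X_1,X_2$.

We first show that (a) holds with probability tending to one, uniformly in $\delta$ and $f$. For $\theta\in\{0,1/4\}$,

$$X_1+\theta X_2=K(\mu I+G+\theta S_2)K-\phi\delta^2ff^T.$$

Under (3.3), the matrix in parentheses has its spectrum in $[0.08,6]$. So all eigenvalues of $X_1+\theta X_2$ lie in $[-2\delta^2,6]$. Its quadratic form is at least $0.08$ on unit vectors orthogonal to $f$, so at most one eigenvalue is below $0.08$.

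For fixed $\lambda>1$, the smallest eigenvalue of $G-\lambda ff^T$ converges in probability to $-\lambda-1/\lambda$; see [1]. Thus the smallest eigenvalue of $S_1$ converges to $\mu-\sqrt5<-0.118$. Let $z$ be a corresponding unit eigenvector. It is independent of $B$, so $z^TS_2z\to1/\gamma-\nu/2=\nu<0.289$ in probability.

With probability tending to one, then, $z^T(S_1+\theta S_2)z\le-1/25$ for both values of $\theta$. Since $|K^{-1}z|\le1/\delta$, the Rayleigh quotient of $X_1+\theta X_2$ at $K^{-1}z$ is at most $-\delta^2/25$. This proves (a). Statement (b) follows from Proposition 2.1 with $\kappa=75$.

Choose $c\le\min\{\varepsilon^2,\varepsilon/2,c_1/2\}$. MPCG is homogeneous in $b$, and every $b\in\mathcal C(b_*,c\delta)$ can be scaled so that $e_0=f+\eta$ as in Lemma 3.4. By Fubini's theorem, the $\mathcal D$-probability that (3.5) fails has expectation at most $e^{-c_1n}$ over $G,B$. By Markov's inequality it is at most $e^{-cn}$ with probability tending to one. Fix $G,B$ for which this and (a) both hold.

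Suppose that (3.5) holds and $j\le cn$. By (3.6) and $|e_0|\ge1$,

$$|e_j|^2=|e_0|^2-\sum_{i=1}^ja_i^2\ge(1-\delta^2)|e_0|^2.$$

By Lemma 3.2,

$$P_{j+1}^TAP_{j+1}=a_j^2\,C^T\Sigma_jC,\qquad C=\begin{bmatrix}1&1\\0&1/4\end{bmatrix}.$$

The condition number of $C^TC$ is less than $67$, which gives the stated bound.

Finally, the two residual products are $a_j^2v_{j,1}$ and $a_j^2(v_{j,1}+v_{j,2}/4)$. By (3.5) both lie in $[0.48a_j^2,\,0.64a_j^2]$, and $a_j^2\le(2/5)^ja_0^2$. ∎

## 4. Examples

### 4.1. A normally distributed right-hand side

For a suitable $A$, the cone in Theorem 3.5 contains most right-hand sides. Let

$$A=\operatorname{diag}(\lambda,1,\dots,1),\qquad\lambda=\frac{c^2\delta^4}{4n},$$

and let $b_*$ be the first coordinate vector. A vector $b=(b_1,b')$ lies in $\mathcal C(b_*,c\delta)$ whenever $|b_1|\ge\delta$ and $|b'|\le2\sqrt n$. For standard normal $b$, this has probability at least $1-\delta-e^{-n/2}$.

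Take $\mathcal D$ to be the standard normal distribution conditioned on the cone. We obtain two fixed preconditioners for which a standard normal right-hand side produces the behavior in (c) with probability at least $1-\delta-e^{-n/2}-e^{-cn}$. PCG with either of them satisfies (b) with probability one.

### 4.2. Three preconditioners with no definite combination

Let $D$ be SPD with condition number $\kappa>1$. Let $H_1,H_2,H_3$ be the reflections of the plane in three lines at angles $0$, $\pi/3$, and $2\pi/3$. Take $X_s=D\oplus H_s$, so that each preconditioner has exactly one negative eigenvalue.

The reflections sum to zero and span the symmetric $2\times2$ matrices of trace zero. The linear combinations of the $X_s$ are therefore the matrices $\alpha D\oplus H$, with $\alpha$ arbitrary and $H$ symmetric of trace zero. None is positive definite.

Every vector in the plane is fixed by some reflection, so the second block of the error can always be removed in one step. Hence $\rho=(\kappa-1)/(\kappa+1)$, the steepest descent factor of $D$. Theorem 3.1 gives, for every $b$,

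$$|e_j|\le\frac{|e_0|}{T_j(1/\rho)}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j|e_0|.$$

For errors supported in the first block, MPCG reduces to PCG. For each $j$, the first inequality is then attained by a suitable $D$ and $b$ [11]. So the bound in Theorem 3.1 is sharp even among families with no definite combination.

## 5. Conclusions

The safety of indefinite preconditioners in MPCG cannot be judged by testing them one at a time. If their quadratic forms have no common nontrivial zero, the method converges at a Chebyshev rate. Without that condition, two preconditioners that each work well alone can make it stall for a number of steps proportional to the dimension. Monitoring the signs of the residual products, or the conditioning of the small matrices $P_j^TAP_j$, does not reveal this failure.

The preconditioners in Theorem 3.5 are dense and were built for the purpose. We do not know whether the same mechanism occurs for sparse approximate inverses of discretized differential operators. The theorem also says nothing about rounding errors or truncated MPCG, and it allows an exponentially small set of exceptional right-hand sides. It would be useful to have an inexpensive safeguard that restores the guarantee of Proposition 2.1 while keeping the benefit of several preconditioners.
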